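# On the speed and overshoot of predetermined linear fixed-point iterations: A sharp bound under arbitrary memory, approached by the Mann iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** With vanishing, non-summable step sizes, the Mann iteration converges for every linear $\kappa$-strictly pseudocontractive operator $A$, without knowledge of $\kappa$. We ask how much can be gained by other linear iterations with predetermined scalar coefficients and arbitrary memory. Let $M_k(\kappa)$ be the worst-case error amplification after $k$ evaluations of $A$. We prove that an iteration that converges as fast as the flow $\dot x=(A-I)x$ at time $t_k\to\infty$ must satisfy

$$t_k\le\Big(\frac{2}{\pi^2}+o(1)\Big)\left(\int_0^1\sqrt{\frac{\log M_k(\kappa)}{1-\kappa}}\,d\kappa\right)^{2},$$

and that the constant is best possible. Under every regular amplification bound compatible with convergence, Mann step sizes give the optimal speed up to an absolute factor. Under critical bounds, such as $e^{c/(1-\kappa)}$, the factor can be taken arbitrarily close to one. For this bound the optimal speed is $(2c/\pi^2)\log^2k$, whereas nonincreasing step sizes give only $O(\log k)$. We apply the results to consensus on digraphs and to two-player games.

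## I. Introduction

Multi-agent algorithms often run with step sizes fixed before the network or the game is known. Vanishing step sizes are the usual remedy. Belgioioso, Fabiani, Blanchini and Grammatico [1] showed that the linear Mann iteration with such step sizes converges to a fixed point if and only if the operator is strictly pseudocontractive. They proposed it for the case where the constant $\kappa$ is unknown, and named more general linear fixed-point iterations as a direction for research. Stability of averaging iterations of linear maps has since been studied in [2].

Not knowing $\kappa$ has a cost: early steps may be too long, so the error grows before it decays. For stochastic gradient methods, an exponential transient appears in the upper bounds of [3]. Yang et al. [4] proved it unavoidable for gradient descent with steps proportional to $1/\sqrt{k+1}$, and noted that their bound is limited to that scheme; see also [5]. Arjevani and Shamir [6] proved lower bounds for general methods with predetermined coefficients, through the polynomial representation that we also use, but with a known smoothness constant. Methods that adapt their coefficients to the observed iterates can avoid the exponential cost [4], [7], and are outside our scope.

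Our main contribution is an inequality between speed and overshoot that holds for every linear iteration with predetermined scalar coefficients and has the best constant (Section III). It covers momentum, anchoring, restarts and extragradient steps. We then show that Mann iterations, which have no memory, come arbitrarily close to equality. We also show that signed step sizes that handle all the operators in [1] handle essentially no others.

The lower bound follows from a degree-free inequality for polynomials (Section IV). The integral in it is classical in function theory. It appears in the work of Nikolskii [8], Matsaev and Mogulskii [9], and Hayman and Korenblum [10] on analytic functions with a prescribed majorant; see also [11]. The qualitative statement in Theorem 1(i) is a relative of those results. To our knowledge, the sharp inequality and the matching step sizes are new. Section V contains the proofs of the main results, Section VI the applications, and Section VII two open questions.

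*Notation:* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\mathrm i$ is the imaginary unit, and $u_+:=\max\{u,0\}$. For $\varepsilon\in(0,1]$, $K_\varepsilon:=\{z\in\mathbb C:|1-\varepsilon z|\le1\}$. These disks grow as $\varepsilon$ decreases, and $z\neq0$ lies in $K_\varepsilon$ if and only if $2\operatorname{Re}(1/z)\ge\varepsilon$.

## II. Mathematical definitions

### A. Linear iterations

**Definition 1 (Linear iteration).** A *linear iteration* is a sequence of real polynomials $p_k$, independent of $A$, with $\deg p_k\le k$ and $p_k(0)=1$. Applied to $A\in\mathbb R^{n\times n}$, it generates $x(k)=p_k(I-A)x(0)$. □

Here $k$ counts evaluations of $A$, and $p_k(0)=1$ says that fixed points do not move. The Ishikawa, Halpern and heavy-ball iterations with predetermined coefficients have this form. So does

$$x(k+1)=(1-\alpha_k)x(k)+\alpha_kAx(k),\tag{1}$$

with $p_k(z)=\prod_{j<k}(1-\alpha_jz)$. As in [1], $(\alpha_k)$ is a *Mann sequence* if $\alpha_k>0$, $\alpha_k\to0$ and $S_k:=\sum_{j<k}\alpha_j\to\infty$.

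### B. Operator-theoretic definitions

Throughout, we write $\varepsilon=1-\kappa\in(0,1]$.

**Definition 2 (Strict pseudocontractiveness).** $\mathcal A_\varepsilon$ is the set of real square matrices, of any size, such that $\|Ax\|^2\le\|x\|^2+\kappa\|x-Ax\|^2$ for all $x$. A matrix is *strictly pseudocontractive* (sPC) if it is similar to a member of some $\mathcal A_\varepsilon$. □

Similarity accounts for the free choice of the Hilbert norm. By [1, Lemma 5], $A$ is sPC if and only if every eigenvalue of $I-A$ has positive real part or is zero and semi-simple.

### C. System-theoretic definitions

**Definition 3 (Universality, speed).** A linear iteration is *universal* if $x(k)$ converges to a fixed point for every sPC matrix and every $x(0)$. A sequence $t_k\to\infty$ is a *speed* of the iteration if

$$\limsup_{k\to\infty}\ t_k^{-1}\log|p_k(z)|\le-z\qquad\text{for all }z>0.\qquad\square$$

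Thus, on scalar problems, the iteration does at least as well as the flow $\dot x=(A-I)x$ at time $(1-o(1))t_k$. Every Mann sequence is universal [1, Th. 2]. Its best speed is $S_k$, because $\log|p_k(z)|\sim-zS_k$ unless some factor vanishes.

**Definition 4 (Overshoot, budget).** The *overshoot exponents* of a linear iteration are

$$m_k(\varepsilon):=\log\sup_{A\in\mathcal A_\varepsilon}\|p_k(I-A)\|,\qquad m(\varepsilon):=\sup_km_k(\varepsilon).$$

A *regular budget* is a continuous function $\omega:(0,1]\to(0,\infty)$ such that $\sqrt\varepsilon\,\omega(\varepsilon)$ is nonincreasing. It is *critical* if, in addition, it is $C^1$ and $\varepsilon\omega'(\varepsilon)/\omega(\varepsilon)\to-1$ as $\varepsilon\to0$. An iteration *respects* $\omega$ if $m\le\omega$. □

In the notation of the abstract, $m_k(1-\kappa)=\log M_k(\kappa)$. We associate with an iteration and with a budget, respectively, the integrals

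$$\mathcal I_k:=\int_0^1\sqrt{\frac{m_k(\varepsilon)}{\varepsilon}}\,d\varepsilon,\qquad\mathcal J_k:=\int_0^1\sqrt{\frac{\min\{\omega(\varepsilon),k\}}{\varepsilon}}\,d\varepsilon.$$

## III. Main results: Limits of linear fixed-point iterations

We start with (1) and drop all restrictions on the step sizes. This gives more universal iterations, but essentially no further operators.

**Proposition 1 (Signed step sizes).** Let $\alpha_k\in\mathbb R$, $U_k:=\sum_{j<k}\alpha_j/(1+\alpha_j^2)$ and $V_k:=\sum_{j<k}\log(1+\alpha_j^2)$. The following statements are equivalent:

(i) the iteration (1) is universal;

(ii) $U_k\to\infty$ and $V_k/U_k\to0$.

In this case there is a set $E\subset(1,\infty)$ of Hausdorff dimension zero with the following property. If $A$ has no eigenvalue in $E$ and (1) converges to a fixed point from every $x(0)$, then $A$ is sPC. □

We now turn to speed and overshoot, for all linear iterations. The lower bound needs no regularity assumption.

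**Theorem 1 (Lower bound).** Every linear iteration has the following properties.

(i) If $p_k\to0$ on a set with an accumulation point in $\mathbb C$, in particular if the iteration is universal, then $\int_0^1\sqrt{m(\varepsilon)/\varepsilon}\,d\varepsilon=\infty$.

(ii) For $0<z_1<z_2$ and all $k$, $\max_{[z_1,z_2]}|p_k|\ge\exp(-C\,\mathcal I_k^2)$, where $C$ depends only on $z_1,z_2$.

(iii) Every speed satisfies $\liminf_k\mathcal I_k^2/t_k\ge\pi^2/2$. □

Mann sequences match this bound up to an absolute factor for every regular budget.

**Theorem 2 (Regular budgets).** Let $\omega$ be a regular budget. The following statements are equivalent:

(i) some universal linear iteration respects $\omega$;

(ii) some Mann sequence respects $\omega$;

(iii) $\int_0^1\sqrt{\omega(\varepsilon)/\varepsilon}\,d\varepsilon=\infty$.

In this case, every speed of a linear iteration that respects $\omega$ satisfies $\limsup_k t_k/\mathcal J_k^2\le8/\pi^2$. Some Mann sequence that respects $\omega$ satisfies $\liminf_k S_k/\mathcal J_k^2\ge c_0$, where $c_0>0$ is an absolute constant. □

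For critical budgets, memory does not even improve the leading constant.

**Theorem 3 (Critical budgets).** Let $\omega$ be a critical budget with $\int_0^1\sqrt{\omega(\varepsilon)/\varepsilon}\,d\varepsilon=\infty$.

(i) Every speed of a linear iteration that respects $\omega$ satisfies $\limsup_k t_k/\mathcal J_k^2\le2/\pi^2$.

(ii) For every $\beta<2/\pi^2$, some Mann sequence respects $\omega$ and satisfies $S_k\ge\beta\mathcal J_k^2$ for all large $k$.

Moreover, the constant in Theorem 1(iii) is best possible. □

The usual nonincreasing step sizes obey a different bound.

**Proposition 2 (Nonincreasing step sizes).** If $(\alpha_k)$ is positive and nonincreasing, then

$$\sum_{j<k}\min\{\alpha_j,2\}\le2\int_0^1\min\{m(\varepsilon),k\}\,d\varepsilon.\qquad\square$$

The table evaluates these results, with $c>0$ and $\Lambda:=4+\log(1/\varepsilon)$. The leading constants are suprema, approached by Mann sequences.

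| Bound on $m(\varepsilon)$ | Best speed of any linear iteration | Nonincreasing positive step sizes |
|---|---|---|
| $c/\varepsilon^{q}$, $q>1$ | of order $k^{1-1/q}$ | $O(k^{1-1/q})$ |
| $c/\varepsilon$ | $(2c/\pi^2)\log^2k$ | $O(\log k)$ |
| $c/(\varepsilon\Lambda)$ | $(8c/\pi^2)\log k$ | $O(\log\log k)$ |
| $c/(\varepsilon\Lambda^2)$ | $(2c/\pi^2)(\log\log k)^2$ | none is universal |
| $c/(\varepsilon\Lambda^\theta)$, $\theta>2$ | none is universal | none is universal |

The gain over nonincreasing step sizes comes from taking short steps before long ones. The short steps damp the modes that the long steps then amplify.

## IV. Function-theoretic characterization of overshoot

In this section, we express the overshoot through the polynomials $p_k$ and bound their growth outside the disks $K_\varepsilon$.

**Lemma 1 (Reduction to disks).** We have $m_k(\varepsilon)=\max_{\partial K_\varepsilon}\log|p_k|\ge0$, and the worst case is attained in dimension two. Moreover, for $z\in\partial K_\varepsilon$, $r=|z|$ and $\alpha\in\mathbb R$,

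$$r\le2/\varepsilon,\qquad|1-\alpha z|^2=1+\alpha(\alpha-\varepsilon)r^2.\tag{2}$$

*Proof.* Expanding the squares shows that $A\in\mathcal A_\varepsilon$ if and only if $T:=I-\varepsilon(I-A)$ satisfies $\|T\|\le1$. Von Neumann's inequality [12] states that then $\|q(T)\|\le\max_{|w|=1}|q(w)|$ for every polynomial $q$. This gives the upper bound on $m_k$. Equality holds for

$$I-A=\begin{bmatrix}\operatorname{Re}z&\operatorname{Im}z\\-\operatorname{Im}z&\operatorname{Re}z\end{bmatrix},$$

with $z$ a maximizer. Finally, $0\in\partial K_\varepsilon$ gives $m_k\ge0$, and $2\operatorname{Re}z=\varepsilon r^2$ on $\partial K_\varepsilon$ gives (2). ∎

**Lemma 2 (Degree-free growth bound).** For all $k$, $r>0$ and $z\in\mathbb C$,

$$\log|p_k(-r)|\le\Big(\frac14+\frac{2r}{\pi^2}\Big)\mathcal I_k^2,\qquad\log|p_k(z)|\le\Big(\frac14+\frac{|z|}{2}\Big)\mathcal I_k^2.\tag{3}$$

*Proof.* Assume that $p_k$ is not constant. Put

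$$q:=e^{-m_k(1)}p_k,\qquad h:=m_k-m_k(1),\qquad\mathcal I:=\int_0^1\sqrt{h(\varepsilon)/\varepsilon}\,d\varepsilon.$$

Then $0<\mathcal I\le\mathcal I_k<\infty$. Since $m_k$ is nonincreasing,

$$m_k(1)\le\mathcal I_k^2/4,\qquad\varepsilon h(\varepsilon)\le\mathcal I^2/4.\tag{4}$$

The function $h$ is continuous and $h(1)=0$. Hence, for each $v>0$, there is a unique $\phi(v)\in(0,1)$ with $h(\phi(v))=v^2\phi(v)$. As $\phi$ is the inverse of $\varepsilon\mapsto\sqrt{h(\varepsilon)/\varepsilon}$, we have $\int_0^\infty\phi=\mathcal I$. For $\operatorname{Re}f>0$, define

$$H(f):=\frac2\pi\int_0^\infty\frac{f\,v^2\phi(v)}{f^2+v^2}\,dv,\qquad Z(f):=-\frac{2f^2}{H(f)}.$$

The real part of $H$ is the Poisson integral of $v^2\phi(|v|)$. So $\operatorname{Re}H>0$ and $Z$ is analytic. For almost every real $v$, the nontangential boundary values satisfy

$$\operatorname{Re}H(\mathrm iv)=v^2\phi(|v|),\qquad2\operatorname{Re}\frac1{Z(\mathrm iv)}=\frac{\operatorname{Re}H(\mathrm iv)}{v^2}=\phi(|v|).$$

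Thus $Z(\mathrm iv)\in\partial K_{\phi(|v|)}$, and $\log|q(Z(\mathrm iv))|\le h(\phi(|v|))=\operatorname{Re}H(\mathrm iv)$.

Map the half-plane to the unit disk and recall two theorems of Smirnov [13, Ths. 3.2, 2.11]. An analytic function with positive real part lies in the Hardy space $H^s$ for all $s<1$. A function in some $H^s$, $s>0$, whose boundary values have modulus at most $1$ almost everywhere is bounded by $1$.

The first theorem applies to $f$ and $1/H$, and $e^{-H}$ is bounded. By Hölder's inequality, $q(Z)e^{-H}$ lies in some $H^s$. The second theorem then gives

$$\log|q(Z(f))|\le\operatorname{Re}H(f),\qquad\operatorname{Re}f>0.$$

For real $f>0$, we have $0<H(f)/f\le2\mathcal I/\pi$, with equality in the limit $f\to0$. So $r:=-Z(f)$ takes every positive value, and

$$\log|q(-r)|\le H(f)=\frac r2\Big(\frac{H(f)}f\Big)^2\le\frac{2}{\pi^2}\,\mathcal I^2r.$$

Together with (4), this proves the first inequality in (3).

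Next, $re^{\pm\mathrm i\pi/3}\in K_{\min\{1,1/r\}}$. By (4) and $2/\pi^2<1/4$, we get $\log|q(z)|\le\mathcal I^2|z|/4$ on the three rays $\arg z\in\{\pm\pi/3,\pi\}$. They bound three sectors of opening $2\pi/3$. In the sector with bisector $e^{\mathrm i\theta}$, the function $q(z)\exp(-\mathcal I^2ze^{-\mathrm i\theta}/2)$ tends to zero at infinity and has modulus at most $1$ on the boundary. The maximum principle gives $\log|q(z)|\le\mathcal I^2|z|/2$, which proves the second inequality. ∎

The degree enters only through the next estimate.

**Lemma 3 (Finite horizon).** Let a linear iteration respect a regular budget $\omega$. For $k\ge\omega(1)$, define $\bar\varepsilon_k$ by $\omega(\bar\varepsilon_k)=k$. Then

$$\mathcal I_k\le\mathcal J_k+2\sqrt{k\bar\varepsilon_k}\le2\mathcal J_k.$$

*Proof.* Outside $K_{\bar\varepsilon_k}$, the maximum principle for $p_k(z)/(1-\bar\varepsilon_kz)^k$ gives $|p_k(z)|\le e^k|1-\bar\varepsilon_kz|^k$. Hence $m_k(\varepsilon)\le k\log(2e\bar\varepsilon_k/\varepsilon)$ for $\varepsilon<\bar\varepsilon_k$. By the Cauchy–Schwarz inequality, the interval $(0,\bar\varepsilon_k)$ contributes to $\mathcal I_k$ at most

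$$2\sqrt{k\bar\varepsilon_k}\int_0^1\sqrt{\log(2e/s^2)}\,ds\le2\sqrt{k\bar\varepsilon_k}\,\sqrt{3+\log2}\le4\sqrt{k\bar\varepsilon_k}.$$

It contributes exactly $2\sqrt{k\bar\varepsilon_k}$ to $\mathcal J_k$. On $[\bar\varepsilon_k,1]$, we have $m_k\le\omega\le k$. ∎

## V. Proofs of the main results

### Proof of Proposition 1 (Signed step sizes)

Put $\ell(\alpha):=\log(1+\alpha^2)$ and $D(\alpha,z):=\log|1-\alpha z|+\alpha\operatorname{Re}z/(1+\alpha^2)$, so that

$$\log|p_k(z)|=-U_k\operatorname{Re}z+\sum_{j<k}D(\alpha_j,z).$$

The following bounds hold with constants independent of $\alpha\in\mathbb R$.

- (a) $D\le C\ell$ for $z$ in a compact set.
- (b) $|D|\le C\ell$ for fixed nonreal $z$.
- (c) $\int|D|\,d\mu\le C\ell$ if $\mu$ is a compactly supported measure on $\mathbb R$ with $\mu([x,x+u])\le u^s$ for some $s>0$ and all $x\in\mathbb R$, $u>0$.

For small $|\alpha|$, all three follow from $D=O(\alpha^2)$. For $|\alpha|\ge\alpha_*>0$, use $|1-\alpha z|\le1+|\alpha z|$. The lower bounds needed are $|1-\alpha z|\ge|\operatorname{Im}z|/|z|$ in (b) and $|1-\alpha z|\ge\alpha_*|z-1/\alpha|$ in (c).

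(ii) ⇒ (i): By (a), $p_k\to0$ locally uniformly in $\operatorname{Re}z>0$, together with all derivatives. So $p_k(I-A)$ tends to the spectral projector onto $\ker(I-A)$.

(i) ⇒ (ii): We have $D(\alpha,\mathrm i)=\ell/2$ and, for $|x|\le1$,

$$\partial_xD(\alpha,x+\mathrm i)=\frac{\alpha^2x-\alpha}{(1-\alpha x)^2+\alpha^2}+\frac{\alpha}{1+\alpha^2}=O(\min\{\alpha^2,1\}).$$

Hence $V_k/4-xU_k\le\log|p_k(x+\mathrm i)|\to-\infty$ for every small $x>0$. This gives (ii).

Now assume (ii), and let $E:=\{1-z:z<0,\ p_k(z)\to0\}$. For $\mu$ as in (c), $U_k^{-1}\log|p_k(z)|\to-z$ in $L^1(\mu)$, so $\mu(1-E)=0$. By Frostman's lemma [14], every Borel set of positive dimension carries such a nonzero measure. So $E$ has dimension zero.

Convergence to a fixed point requires $p_k(z)\to0$ at each nonzero eigenvalue $z$ of $I-A$. This fails for $\operatorname{Re}z=0$, where $|p_k|\ge1$. By (b), it also fails for nonreal $z$ with $\operatorname{Re}z<0$. Finally, a nontrivial Jordan block at $z=0$ requires $S_k=-p_k'(0)$ to converge. Then $\alpha_k\to0$ and $|S_k-U_k|\le CV_k$, which contradicts (ii). ∎

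### Proof of Theorem 1 (Lower bound)

(i) If the integral is finite, then $(\mathcal I_k)$ is bounded. By (3) and Montel's theorem, a subsequence of $(p_k)$ converges locally uniformly to an entire function. This function equals $1$ at the origin and vanishes on a set with an accumulation point, which is impossible.

(ii) Let $\vartheta>0$ be the harmonic measure of $[z_1,z_2]$ at the origin in $\{|z|<2z_2\}\setminus[z_1,z_2]$. Since $\log|p_k|$ is subharmonic and vanishes at the origin, (3) gives

$$0\le\vartheta\log\max_{[z_1,z_2]}|p_k|+(1/4+z_2)\,\mathcal I_k^2.$$

(iii) Suppose that $(2/\pi^2)\mathcal I_k^2\le(1-\eta)t_k$ along a subsequence, for some $\eta>0$, and restrict to it. The functions $u_k(z):=t_k^{-1}\log|p_k(z)p_k(-z)|$ are subharmonic and vanish at the origin. By (3) and Definition 3,

$$u_k(z)\le3+5|z|\quad(z\in\mathbb C),\qquad\limsup_ku_k(x)\le2-\eta|x|\quad(x\in\mathbb R).$$

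Fix a nonreal $z$ with $|z|=1$. Let $\mu_R$ be the harmonic measure at $z$ of the half-disk with diameter $[-R,R]$ that contains $z$. Subharmonicity and Fatou's lemma give

$$\limsup_ku_k(z)\le3+5R\,\mu_R(\text{arc})-\eta\int_{-R}^R|x|\,d\mu_R(x).$$

As $R\to\infty$, we have $\mu_R(\text{arc})=O(1/R)$. The restriction of $\mu_R$ to the real line increases to a Cauchy distribution, whose first absolute moment is infinite. Hence $u_k(z)\to-\infty$. By Fatou's lemma again, the mean of $u_k$ over the unit circle tends to $-\infty$. But this mean is at least $u_k(0)=0$. ∎

### Proof of Theorem 2 (Regular budgets)

The implication (ii) ⇒ (i) is [1, Th. 2], and (i) ⇒ (iii) is Theorem 1(i). The bound $8/\pi^2$ follows from Theorem 1(iii) and Lemma 3.

Assume (iii). We construct a Mann sequence with $m\le13\,\omega$ and $\mathcal J_k\le C_\omega+145\sqrt{S_k}$, where $C_\omega$ is independent of $k$. Applying the construction to $\omega/13$ completes the proof, since this reduces $\mathcal J_k$ by a factor of at most $\sqrt{13}$.

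*1) Levels.* Choose $\varepsilon_1\le1/2$ with $\omega(\varepsilon_1)\ge1$. Let $\varepsilon_{j+1}$ be the largest $\varepsilon\le\varepsilon_j/2$ with $\omega(\varepsilon)\ge2\omega(\varepsilon_j)$. Put

$$n_j:=\lfloor\omega(\varepsilon_j)\rfloor,\qquad g_j:=\sqrt{n_j\varepsilon_j},\qquad\Gamma_j:=g_1+\dots+g_j.$$

Then $n_{j+1}\ge2n_j$. Either $\varepsilon_{j+1}=\varepsilon_j/2$ or $\omega(\varepsilon_{j+1})=2\omega(\varepsilon_j)$, and in both cases $\omega\le4n_j$ on $(2\varepsilon_{j+1},2\varepsilon_j]$. This interval therefore contributes at most $6g_j$ to the integral in (iii). So $\Gamma_j\to\infty$ and, for all $h\ge2$,

$$\mathcal J_k\le C_\omega+6\Gamma_{h-1}+3\sqrt{k\varepsilon_h}.\tag{5}$$

*2) Step sizes.* Let $h_1:=1$, and let $h_{i+1}$ be the first index with $\Gamma_{h_{i+1}}\ge2\Gamma_{h_i}$. Partition the levels into blocks: the singletons $\{h_i\}$ and the nonempty runs between them. Let $G_j$ be the sum of $g_l$ over the levels $l\ge j$ in the block of $j$, and put

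$$a_j:=\tfrac18G_j\sqrt{\varepsilon_j/n_j}.$$

Execute the blocks in order. Within a block, use each $a_j$ exactly $n_j$ times, shortest steps first.

By construction, $g_j\le G_j\le\Gamma_j\le4\sqrt{n_j}$. Hence $\varepsilon_j/8\le a_j\le\sqrt{\varepsilon_j}/2$, and the step sizes vanish. Summing over the levels $j\ge l$ in the block of $l$ gives

$$\sum n_ja_j=\tfrac18\sum g_jG_j\ge\frac{G_l^2}{16},\qquad\sum n_ja_j^2\le\frac{\varepsilon_lG_l^2}{32}.\tag{6}$$

*3) Speed.* Suppose that, at time $k$, the block $\{h_i\}$ is complete, with $i\ge2$, and the block $\{h\}$, $h=h_{i+1}$, is not. The levels in $(h_{i-1},h_i]$ form at most two blocks, and their $g_j$ sum to at least $\Gamma_{h_i}/2\ge\Gamma_{h-1}/4$. By (6), $S_k\ge\Gamma_{h-1}^2/512$. Also $S_k\ge k\varepsilon_h/8$. So $S_k\to\infty$, and (5) gives $\mathcal J_k\le C_\omega+145\sqrt{S_k}$.

*4) Overshoot.* Fix $z\in\partial K_\varepsilon$ with $r=|z|>0$, and put $W:=\omega(\varepsilon)$. By (2), within a block $|p_k(z)|$ is first nonincreasing and then nondecreasing. So we may assume that $k$ is the end of a block.

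Let $l$ be the first level with $\varepsilon_l\le\varepsilon$. Put $X:=r\sqrt\varepsilon\,G_l$ if the block of $l$ has been executed, and $X:=0$ otherwise. By (2), (6) and $\log(1+u)\le u$, the executed levels $j\ge l$ contribute at most $-X^2/64$ to $\log|p_k(z)|$.

For an executed level $j<l$, put $\lambda_j:=W/n_j\ge2^{l-1-j}$. Regularity of $\omega$ gives $\sqrt{\varepsilon_j/\varepsilon}\le\lambda_j$. Moreover,

$$G_j\le\sum_{j\le i<l}g_i+\frac X{r\sqrt\varepsilon}\le4\sqrt{W\varepsilon_j}+\frac X{r\sqrt\varepsilon}.$$

With $r\le2/\varepsilon$, this yields $1+a_jr\le\lambda_j^{5/2}\big(2+X/(8\sqrt W)\big)$. Since $\log\lambda\le\sqrt\lambda$, these levels contribute at most

$$W\sum_{j<l}\frac1{\lambda_j}\Big(\frac52\sqrt{\lambda_j}+1+\frac X{16\sqrt W}\Big)\le12W+\frac{X\sqrt W}8.$$

Finally, $X\sqrt W/8-X^2/64\le W/4$, so $\log|p_k(z)|\le13W$. ∎

### Proof of Theorem 3 (Critical budgets)

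Put $g_0(\sigma):=\sqrt{e^{-\sigma}\omega(e^{-\sigma})}$ for $\sigma\ge0$. The assumptions say that $g_0'/g_0\to0$ and

$$G_0(\sigma):=\int_0^\sigma g_0=\int_{e^{-\sigma}}^1\sqrt{\omega(\varepsilon)/\varepsilon}\,d\varepsilon\to\infty.$$

By l'Hôpital's rule, $g_0/G_0\to0$. At $e^{-\sigma}=\bar\varepsilon_k$, this gives $\sqrt{k\bar\varepsilon_k}=o(\mathcal J_k)$. So $\mathcal I_k\le(1+o(1))\mathcal J_k$ by Lemma 3, and (i) follows from Theorem 1(iii). The same estimate shows that (ii) implies the sharpness of Theorem 1(iii). It remains to prove (ii).

*1) Step sizes.* Fix $\eta\in(0,1)$ and $b>0$ with $\lambda:=\pi^2b(2+\eta)/8<1$. Let $\delta\in(0,\eta/20)$, to be chosen small. Below, the constants $C,c>0$ depend only on $\eta$ and $b$, and $o_\delta(1)$ tends to zero with $\delta$, uniformly in all variables other than $\eta$ and $b$.

Choose $\sigma_0$ such that $|g_0'/g_0|\le\delta$ on $[\sigma_0,\infty)$. Let $g:=g_0$ there, and $g(\sigma):=g_0(\sigma_0)e^{\delta(\sigma-\sigma_0)}$ for $\sigma<\sigma_0$. Put $G(\sigma):=\int_{-\infty}^\sigma g$. Since $\log g$ is $\delta$-Lipschitz, $g\le\delta G$, and so $\log G$ is $\delta$-Lipschitz as well. Define

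$$\psi(\xi):=\frac{\xi^{1+\eta}}{1-\xi},\qquad\chi(\xi):=\frac{\xi^{2+\eta}}{(2+\eta)(1-\xi)^2},\qquad a(\sigma):=e^{-\sigma}\frac{G(\sigma)}{g(\sigma)},$$

and, for a parameter $\Gamma>0$,

$$\xi(\sigma):=\min\{(1-G(\sigma)/\Gamma)_+,\,1-\eta\},\qquad\nu_\sigma:=\delta b\,e^\sigma g(\sigma)^2\psi(\xi(\sigma)).$$

All sums over $\sigma$ range over the grid $\delta\mathbb Z$. Let $\Gamma$ increase from $0$ to $\infty$. Whenever $\nu_\sigma$, $\sigma\in\delta\mathbb Z$, reaches a new positive integer, take one step of size $a(\sigma)$. Ties are broken arbitrarily.

Each $\nu_\sigma$ is continuous, nondecreasing and bounded in $\Gamma$. It vanishes for $\Gamma\le G(\sigma)$, and its supremum tends to $0$ as $\sigma\to-\infty$ and to $\infty$ as $\sigma\to\infty$. So the rule defines an infinite sequence of step sizes that tends to zero.

From now on, $\Gamma$ is the parameter value at the $k$-th step. Among the first $k$ steps, the number of size $a(\sigma)$ lies in $[\nu_\sigma-1,\nu_\sigma]$.

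*2) Speed.* Since $\xi$ is nonincreasing in $\sigma$,

$$\nu_\sigma a(\sigma)\ge e^{-2\delta^2}b\int_\sigma^{\sigma+\delta}gG\,\psi(\xi).$$

Where $0<\xi<1-\eta$, we have $G=\Gamma(1-\xi)$ and $g\,d\sigma=-\Gamma\,d\xi$. Also $G\le\Gamma(1-\xi)$ wherever $\xi>0$. Hence, for every real $s$,

$$\sum_{\sigma\ge s}\nu_\sigma a(\sigma)\ \ge\ e^{-2\delta^2}\,\frac{b\,\Gamma^2\,\xi(s+\delta)^{2+\eta}}{2+\eta}\ \ge\ e^{-2\delta^2}\,b\,G(s)^2\chi(\xi(s+\delta)).\tag{7}$$

Define $\bar\sigma$ by $G(\bar\sigma)=\Gamma$. Then $k\le\sum\nu_\sigma\le Ce^{\bar\sigma}g(\bar\sigma)^2$. As $k\to\infty$,

$$\mathcal J_k\le G_0(\bar\sigma)+2\sqrt{ke^{-\bar\sigma}}\le G_0(\bar\sigma)+Cg_0(\bar\sigma)\sim\Gamma.$$

Use the first inequality in (7) with $s=0$, and note that $\sum_{\sigma\ge0}a(\sigma)<\infty$. This gives

$$\liminf_k\frac{S_k}{\mathcal J_k^2}\ge e^{-2\delta^2}\,\frac{b\,(1-\eta)^{2+\eta}}{2+\eta}.$$

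The right-hand side exceeds $\beta$ if $\eta$ and $\delta$ are small and $\lambda$ is close to $1$.

*3) Amplification and damping.* Fix $z\in\partial K_\varepsilon$ with $r=|z|>0$. Choose $s\in\mathbb R$ with $a(s)=1/r$, and put

$$W:=e^sg(s)^2,\quad\gamma:=\frac{g(s)}{G(s)},\quad y:=\frac{e^{-s}}\varepsilon,\quad\bar\xi:=\xi(s),\quad\rho_\sigma:=r\,a(\sigma).$$

Then $\gamma=\varepsilon ry\le\min\{\delta,2y\}$ and $\varepsilon r^2G(s)^2=W/y$. With $t:=\sigma-s$, the Lipschitz bounds and $|\xi'|\le g/G$ give

$$|\log\rho_\sigma+t|\le2\delta|t|,\qquad|\xi(\sigma)-\bar\xi|\le\gamma|t|e^{2\delta|t|}.\tag{8}$$

By (2) and concavity of the logarithm,

$$\log|1-\alpha z|\le\frac12\log(1+\alpha^2r^2)-\frac{\varepsilon r^2}2\,\frac\alpha{1+\alpha^2r^2}.$$

Summing over the first $k$ steps, we obtain

$$\log|p_k(z)|\le W\Big(P-\frac Q{2y}\Big)+\frac C\delta,\tag{9}$$

where

$$P:=\frac1{2W}\sum_\sigma\nu_\sigma\log(1+\rho_\sigma^2),\qquad Q:=\frac1{G(s)^2}\sum_\sigma\frac{\nu_\sigma a(\sigma)}{1+\rho_\sigma^2}.$$

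The term $C/\delta$ bounds the rounding error $(\varepsilon r/2)\sum_\sigma\rho_\sigma/(1+\rho_\sigma^2)$.

Write $P=b\sum w_\sigma\psi(\xi(\sigma))$, with $w_\sigma:=\frac\delta2e^t(g(\sigma)/g(s))^2\log(1+\rho_\sigma^2)$. By (8), $w_\sigma\le C\delta e^{-|t|/2}$, and Riemann sums give

$$\sum_\sigma w_\sigma=\frac12\int_{\mathbb R}e^t\log(1+e^{-2t})\,dt+o_\delta(1)=\frac\pi2+o_\delta(1).$$

On $[0,1-\eta]$, the function $\psi$ is Lipschitz and at most $\xi^{1+\eta}/\eta$. So (8) yields

$$P\le\frac{\pi b}2\,\psi(\bar\xi)+o_\delta(1),\qquad P\le C(\bar\xi+\gamma)^{1+\eta}.\tag{10}$$

In $Q$, keep only the terms with $t\ge R\ge0$, for which $\rho_\sigma^2\le e^{-R}$. Apply (7) at $s+R$, together with (8). The choices $R=\delta^{-1/2}$ and $R=0$ give, respectively,

$$Q\ge b\,\chi(\bar\xi)-o_\delta(1),\qquad Q\ge c\,(\bar\xi-\gamma)_+^{2+\eta}.\tag{11}$$

*4) Overshoot.* The arithmetic–geometric mean inequality gives

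$$\frac{\pi b}2\psi(\bar\xi)-\frac{b\chi(\bar\xi)}{2y}\le\lambda\bar\xi^{\eta}y\le\lambda y.$$

So the first bounds in (10) and (11) imply

$$P-\frac Q{2y}\le\lambda y+o_\delta(1)\,(1+1/y).\tag{12}$$

The second bounds imply

$$P-\frac Q{2y}\le C\min\{1,y^{1+\eta}\}.\tag{13}$$

Indeed, $P\le C$. If $\bar\xi\le2\gamma$, then $\gamma\le2y$ gives $P\le Cy^{1+\eta}$. Otherwise, maximize $C\bar\xi^{1+\eta}-c\bar\xi^{2+\eta}/y$ over $\bar\xi$.

Choose a compact interval in $(0,\infty)$, independent of $\delta$, outside which the right-hand side of (13) is at most $\lambda\min\{y^{1/2},y^{1+\eta/2}\}$. Use (12) on that interval. With $\lambda':=(1+\lambda)/2$ and $\delta$ small, we get, whatever the value of $y$,

$$P-\frac Q{2y}\le\lambda'\,y\,e^{-2\delta|\log y|}.$$

Since $\log(1/\varepsilon)=s+\log y$ and $\log g$ is $\delta$-Lipschitz, $Wye^{-2\delta|\log y|}\le\omega(\varepsilon)$ for $\varepsilon\le e^{-\sigma_0}$. By (9), there is $\varepsilon_0>0$ such that

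$$m(\varepsilon)\le\lambda'\omega(\varepsilon)+C/\delta\le\omega(\varepsilon)\qquad\text{for }\varepsilon\le\varepsilon_0.$$

Finally, delete the finitely many steps that exceed $\varepsilon_0$. This preserves the asymptotic bound on $S_k$. For $\varepsilon\le\varepsilon_0$, the deleted factors have modulus at least $1$ on $\partial K_\varepsilon$, by (2). For $\varepsilon>\varepsilon_0$, all remaining factors have modulus at most $1$ there. Hence the resulting Mann sequence respects $\omega$. ∎

### Proof of Proposition 2 (Nonincreasing step sizes)

Let $N(\varepsilon)$ be the number of $j<k$ with $\alpha_j\ge2\varepsilon$. These steps come first, so $|p_{N(\varepsilon)}(2/\varepsilon)|\ge3^{N(\varepsilon)}$. Thus $N(\varepsilon)\le\min\{m(\varepsilon),k\}$. The claim follows from $\sum_{j<k}\min\{\alpha_j,2\}=2\int_0^1N(\varepsilon)\,d\varepsilon$. ∎

## VI. Application to multi-agent linear systems

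### A. Consensus without knowledge of the degree

Consider a protocol $\boldsymbol x(k)=p_k(L)\boldsymbol x(0)$, where $L$ is a graph Laplacian and $(p_k)$ is a linear iteration. The dynamics in [1, §VI-A] are the memoryless case. Protocols in which agents rescale by their own degrees are not of this form.

Let $B(d)$ be the supremum of the factor by which the norm of the disagreement can grow, over all times and all strongly connected, unweighted digraphs whose in- and out-degrees equal $d$.

**Corollary 1.** If the protocol reaches consensus on every directed cycle, then for each $\theta>2$,

$$B(d)\ge\exp(d/\log^\theta d)\qquad\text{for infinitely many }d.$$

Conversely, some Mann sequence reaches consensus on every strongly connected digraph and satisfies $B(d)\le\exp\big(d/(4+\log d)^2\big)$ for all $d\ge1$. □

*Proof.* For the graphs that define $B(d)$, the matrix $I-L/d$ is doubly stochastic, so $I-L\in\mathcal A_{1/d}$. Now arrange $N$ layers of $d$ nodes in a cycle, and let each node listen to the whole next layer. The Laplacian has the eigenvalues $d(1-e^{2\pi\mathrm il/N})$, which become dense in $\partial K_{1/d}$ as $N$ grows. Hence $\log B(d)=m(1/d)$ by Lemma 1.

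Consensus on the cycles gives $p_k\to0$ on a dense subset of $\partial K_1$. By Theorem 1(i) and monotonicity of $m$, the series $\sum_dd^{-3/2}\sqrt{\log B(d)}$ diverges. This proves the first claim. The second follows from Theorem 2 with $\omega=1/(\varepsilon\Lambda^2)$ and from [1, Cor. 1]. ∎

### B. Two-player linear-quadratic games

Consider the regularized version of the scalar zero-sum game in [1, §VI-B], with costs

$$f_1=\tfrac\mu2x_1^2+\zeta x_1x_2,\qquad f_2=\tfrac\mu2x_2^2-\zeta x_1x_2,\qquad\mu>0,\ \zeta\in\mathbb R.$$

Its Nash equilibrium is the origin, and its pseudo-gradient is $F=\begin{bmatrix}\mu&\zeta\\-\zeta&\mu\end{bmatrix}$. Pseudo-gradient, extragradient and optimistic gradient methods with common predetermined coefficients are linear iterations applied to $A=I-F$.

**Corollary 2.** Let $c>0$. Suppose that, on each of these games, a linear iteration amplifies the distance to equilibrium by at most

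$$\exp\Big(c\max\Big\{1,\frac{\mu^2+\zeta^2}{2\mu}\Big\}\Big).$$

Then each of its speeds is at most $(2c/\pi^2+o(1))\log^2k$. Under the same constraint, the pseudo-gradient method with a suitable Mann sequence attains any smaller leading constant. □

*Proof.* We have $\|p_k(F)\|=|p_k(\mu+\mathrm i\zeta)|$. By Lemma 1, the constraint is equivalent to $m(\varepsilon)\le c/\varepsilon$. For this critical budget, $\mathcal J_k\sim\sqrt c\,\log k$, and Theorem 3 applies. ∎

## VII. Conclusion and outlook

When the pseudocontractivity constant is unknown, a single integral of the overshoot limits the speed of every linear iteration with predetermined scalar coefficients. The Mann iteration reaches this limit up to an absolute factor for all regular budgets that allow convergence, and up to a factor arbitrarily close to one for the critical ones. For budgets such as $c/(1-\kappa)$, the available improvement over the usual schedules comes from giving up monotone step sizes, and memory adds nothing to leading order.

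Two questions remain open. The first is the exact constant for non-critical budgets, such as $c/(1-\kappa)^2$. The second concerns nonlinear strict pseudocontractions. Our lower bounds apply to that larger class, but our constructions are proved only for linear operators.
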